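# Recurring Bursts in Exponentiated Gradient Mixtures with Gaussian Data and a Sparse Boundary Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a mixture trained by the exponentiated gradient (EG) update ever gets rid of the filters it does not need. We assume that the data are i.i.d. and jointly Gaussian, and that the Wiener combination lies on the boundary of the set of admissible weights. The boundary condition holds for the convex EG mixture whenever the Wiener combination is convex and has a zero entry. It holds for EG with positive and negative weights when the total mass equals the $l_1$ norm of that combination. Call an adapted weight *idle* if its optimal value is zero. For every constant learning rate, we prove that the weights converge in law to the steady state of a mixture with the idle weights removed. However, $j$ given idle weights all exceed a small threshold at time $t$ with probability $t^{-j/2+o(1)}$. Almost surely, each idle weight comes arbitrarily close to the full mass infinitely often, every two return together infinitely often, and no three do. These results follow from theorems for EG on an arbitrary polytope.

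*Keywords:* Adaptive mixture, exponentiated gradient, sparsity, transient analysis, reflected Brownian motion.

## 1. Introduction

This paper concerns the adaptive mixtures of Donmez, Inan and Kozat [1], which combine the outputs of $m$ constituent filters using the EG update [2]. The update distributes a fixed total mass $u\ge1$ over positive and negative weights, and it is recommended in [1] for sparse combinations. The sparse optimum in their example has $l_1$ norm one. The smallest permitted mass, $u=1$, therefore leaves nothing for the unneeded filters at the optimum. We ask whether the update then switches these filters off. For i.i.d. Gaussian data, we show that it does so in probability but not almost surely, and we determine which combinations keep coming back.

Combinations of adaptive filters are surveyed in [3]. The mean square error (MSE) of EG is related to its learning rate in [4]. Approximate moment recursions are derived in [1] by treating the weights as Gaussian. EG is also a dual averaging method. With decreasing steps, such methods identify the active constraints when the Lagrange multipliers are strictly positive [5,6]. In our problem the step is constant and these multipliers vanish.

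Two earlier results allow vanishing multipliers. For sufficiently small constant steps, the averaged weights have mean squared error $O(1/t)$ [7]. For projected stochastic approximation, a reflected diffusion appears as the step tends to zero [8]. Neither result gives the long-time behavior of the actual weights at a fixed learning rate. In a diffusion model of a different multiplicative update, the idle weights tend to zero almost surely under conditions on the design [9]. We show that EG does not share this property. To our knowledge, the exponents and the limit set found below are new.

Our analysis uses the whitened dual variable, as in [7]. We compare it with a reflected Brownian motion by the argument of Tanaka [10]. We then iterate the comparison over scales, in the spirit of the compactness method of [11]. The threshold "two" is Pólya's recurrence threshold for random walks. The Brownian approximation cannot decide this borderline case, so we treat it with a perturbed harmonic function, a device described in [12].

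For i.i.d. Gaussian data, a boundary optimum and any constant learning rate, our contributions are the following:

- We identify the limiting law of the weights and the limiting MSE. We show that the accumulated bias grows as $\sqrt t$ and find its constant (Theorem 1).
- We find the exact polynomial exponent of the probability that the weights are near any given combination (Theorem 2).
- We find the almost sure set of limit points of the weights (Theorem 3).

Section 2 gives the model and Section 3 specializes it to three mixtures. Section 4 contains the results and their proofs. Section 5 gives examples and Section 6 concludes.

## 2. System Description

### 2.1 Notation

Vectors are real columns, $w^{(i)}$ is an entry of $w$, $\|\cdot\|$ is the Euclidean norm, and $B_r$ is the closed ball of radius $r$ about the origin. We write $a_+=\max(a,0)$.

Positive constants $c,C$ may change from line to line. They may depend on the model, the learning rate, the initial weights and fixed exponents. They do not depend on time, on the current state, or on the scales $L,Q$ used below unless a subscript says so.

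For a Markov chain started at $\theta$, the *drift* of a function $f$ is $E_\theta f(\theta(1))-f(\theta)$. The symbols $o_P$ and $O_P$ denote orders in probability.

### 2.2 System Description

The first stage supplies a vector $x(t)\in\mathbb R^k$ formed from the filter outputs $\hat y_1(t),\dots,\hat y_m(t)$. The second stage estimates a desired signal $y(t)$ with error $e(t)=y(t)-w^T(t)x(t)$.

The admissible weights form a polytope $\mathcal W$ with vertices $b_1,\dots,b_M$. The EG update is

$$
w(t)=\sum_i p_i(t)b_i,\qquad
p_i(t+1)=\frac{p_i(t)\exp\{\eta e(t)b_i^Tx(t)\}}{\sum_l p_l(t)\exp\{\eta e(t)b_l^Tx(t)\}}. \tag{1}
$$

Here $\eta>0$ is any constant, and $p(0)$ is a fixed probability vector with positive entries. We make two assumptions throughout.

**(A1)** The pairs $(x(t),y(t))$ are i.i.d., zero-mean and jointly Gaussian, with positive definite covariance.

Thus $y(t)=w_0^Tx(t)+e_0(t)$, where $w_0$ is the Wiener combination and $e_0(t)$ is independent of $x(t)$ with variance $\sigma^2>0$. Put $R=E[x(t)x^T(t)]$.

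**(A2)** The vector $w_0$ lies on the relative boundary of $\mathcal W$.

We count $\mathcal W$ as one of its own faces. Let $F$ be the smallest face containing $w_0$, and put $d=\dim\mathcal W-\dim F\ge1$. The *excess dimension* of a face $G\supseteq F$ is

$$j(G)=\dim G-\dim F.$$

For $w\in\mathcal W$, we set $j(w)=j(G)$, where $G$ is the smallest face containing both $w_0$ and $w$.

The *oracle mixture* runs (1) on the vertices of $F$ alone, with the same $\eta$ and with initial weights proportional to $p_i(0)$.

## 3. Adaptive Mixture Algorithms

We now write three mixtures with learning rate $\mu$ in the form (1). An index $i\le k$ is *idle* if $w_0^{(i)}=0$.

### 3.1 Affinely Constrained Mixture

Following [1], take $k=m-1$, regressors $\hat y_i(t)-\hat y_m(t)$, and desired signal $y(t)-\hat y_m(t)$. The vector $w$ holds the first $m-1$ combination weights. The last weight is determined by the constraint and is not counted among the adapted weights.

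EG with positive and negative weights of total mass $u$ is (1) with $\mathcal W=\{\|w\|_1\le u\}$ and $\eta=\mu/u$. Assumption (A2) means $u=\|w_0\|_1$.

### 3.2 Unconstrained Mixture

Here $k=m$ and $x^{(i)}(t)=\hat y_i(t)$. The polytope, the value of $\eta$ and the meaning of (A2) are as in Section 3.1.

### 3.3 Convexly Constrained Mixture

Here $x(t)$ is as in Section 3.2, $\mathcal W$ is the probability simplex, $u=1$ and $\eta=\mu$. Assumption (A2) says that $w_0$ is a convex combination with an idle index. It involves no tuning.

**Table 1.** Excess dimension in the three mixtures.

| Mixture | Point $w\in\mathcal W$ | $j(w)$ |
|---|---|---|
| Convex | any point | number of idle $i$ with $w^{(i)}\ne0$ |
| Affine or unconstrained | $\lVert w\rVert_1=u$ and $w^{(i)}w_0^{(i)}\ge0$ for all $i$ | number of idle $i$ with $w^{(i)}\ne0$ |
| Affine or unconstrained | any other point | one plus the number of idle indices |

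## 4. Transient Analysis

We first rewrite (1) as a Markov chain that stays near a cone, and we find its scaling limit. We then treat the moments, the probability of a burst, and the limit points in turn.

### 4.1 The Dual Recursion

Put $v_i=R^{1/2}(b_i-w_0)$, and write $i\in G$ when $b_i\in G$. For a face $G\supseteq F$, let $H_G=\operatorname{span}\{v_i:i\in G\}$, so that $\dim H_G=\dim G$. We work in $H=H_{\mathcal W}$.

The projection $\xi(t)$ of $R^{-1/2}x(t)$ onto $H$ is standard Gaussian. Cancelling common factors in (1) gives

$$
p_i(t)\propto p_i(0)e^{v_i^T\theta(t)},\qquad
\theta(t+1)-\theta(t)=\Delta(t):=\eta\,[e_0(t)-\varepsilon^T(t)\xi(t)]\,\xi(t), \tag{2}
$$

where $\theta(0)=0$ and $\varepsilon=\sum_ip_iv_i=R^{1/2}(w-w_0)$. We regard $p$, $w$ and $\varepsilon$ as fixed functions of $\theta$, and we also start the chain from other points. Gaussian fourth moments give

$$
E_\theta\Delta=-\eta\varepsilon,\qquad
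E_\theta[\Delta\Delta^T]=\eta^2\big[(\sigma^2+\|\varepsilon\|^2)I+2\varepsilon\varepsilon^T\big]. \tag{3}
$$

Since $\varepsilon$ is bounded, $\|\Delta(t)\|\le D(t)$ for i.i.d. variables $D(t)$ that have a finite exponential moment and do not depend on the state.

Define the cones

$$
\mathcal K=\{z\in H: v_i^Tz\le0\ \text{for all } i\},\qquad \mathcal K_G=\mathcal K\cap H_G^\perp .
$$

Zero is a strictly positive combination of the $v_i$ with $i\in F$. Hence $\mathcal K=\mathcal K_F$ lies in $N=H_F^\perp$, which has dimension $d$.

Every face is exposed, so there is a vector $z_G$ with $v_i^Tz_G=0$ for $i\in G$ and $v_i^Tz_G\le-1$ otherwise. It follows that $\dim\mathcal K_G=d-j(G)$, and that $z_F$ is an interior point of $\mathcal K$ in $N$.

Write $\theta=A+Y$ with $A\in H_F$ and $Y\in N$. Let $\Pi$ be the projection onto $\mathcal K$, and set

$$
\delta=\operatorname{dist}(\theta,\mathcal K),\qquad
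\rho_G=\operatorname{dist}(\theta,\mathcal K_G),\qquad
\zeta=\sum_{i\notin F}p_i .
$$

Note that $\|A\|\le\delta$. We abbreviate $\delta(\theta(t))$ to $\delta(t)$, and similarly for the other quantities.

**Lemma 1.** *The following hold at every state.*

*(a) For each sufficiently small $\gamma>0$, $E_\theta e^{\gamma\delta(1)}\le(1-c)e^{\gamma\delta(0)}+C$.*

*(b) For each $q\ge1$, $E_\theta\|\theta(n)-\theta(0)\|^q\le C_q(\sqrt n+\delta(0))^q$.*

*(c) We have $\sum_{t<n}E_\theta\delta(t)\le C(n+\delta(0)^2)$ and $\sum_{t<n}E_\theta\zeta(t)\le C(\sqrt n+\delta(0))$.*

*(d) For $r\ge2$, $\sum_{i\notin F}p_i(-v_i^TY)_+\le C\zeta(\delta+\ln r)+C/r$.*

*(e) If $G$ is the smallest face containing $F$ and a nonempty set $I$ of vertices, then $\rho_G\le C\big(1+\delta+\max_{i\in I}\ln(1/p_i)\big)$.*

*(f) Fix a face $G\supseteq F$, a point $w\in G$ and $\alpha,r>0$. Then $\Pr_\theta\{\|w(1)-w\|<\alpha\}$ is bounded away from zero on $\{\rho_G\le r\}$.*

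*Proof.* We use Hoffman's bound [13]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $h:=\max_iv_i^T\theta\ge c\delta$. By (2),

$$v_i^T\theta\ge h+\ln p_i-C. \tag{4}$$

Average (4) with weights $p_i$. Since $\varepsilon^Tz\le0$ on $\mathcal K$, we obtain

$$\varepsilon^T(\theta-z)\ge c\delta-C\qquad(z\in\mathcal K). \tag{5}$$

(a) For $\delta=\delta(0)>0$,

$$\delta(1)\le\|\theta-\Pi\theta+\Delta\|\le\delta+\frac{(\theta-\Pi\theta)^T\Delta}{\delta}+\frac{\|\Delta\|^2}{2\delta}.$$

By (3) and (5), the drift of $\delta$ is at most $-c$ when $\delta$ is large. Also $|\delta(1)-\delta|\le D(0)$. A second-order expansion of the exponential, as in [14], gives (a).

(b) Take $z=\Pi\theta(0)$ and $q$ even. Taylor's formula and (5) bound the drift of $\|\theta-z\|^q$ by $C_q(\|\theta-z\|^{q-2}+1)$. Induction on even $q$ gives the claim, and Jensen's inequality covers the other values.

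(c) The drift of $\|\theta-z\|^2$ is at most $C-c\delta$, which gives the first bound. The drift of $z_F^T\theta$ is at least $\eta\zeta$, which together with (b) gives the second.

(d) By (4), $-v_i^TY\le\ln(1/p_i)+C+C\delta$. Now use $p\ln(1/p)\le p\ln r+1/r$.

(e) For $z\in\mathcal K$, the vertices with $v_i^Tz=0$ are those of a face containing $F$. Hence $\mathcal K_G=\{z\in\mathcal K:v_i^Tz\ge0\text{ for }i\in I\}$. Apply Hoffman's bound, (4) and $h\le C\delta$.

(f) The mean map of a finite exponential family is onto the relative interior of the convex hull of its support [15]. So there is $a\in H_G$ for which the weights $p_i(a)$, renormalized on $G$, have mean within $\alpha/2$ of $w$.

Let $\theta^*=a+sz_G$ with $s$ large. Adding $z\in\mathcal K_G$ leaves $v_i^T\theta$ unchanged for $i\in G$ and does not increase it for the other $i$. Hence, for some $r'>0$, every state in $\theta^*+\mathcal K_G+B_{r'}$ has weights within $\alpha$ of $w$.

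From $\{\rho_G\le r\}$, this set is reached if $\Delta$ falls in a suitable ball of radius $r'$ whose center is bounded. This happens when $\eta\xi$ is near that center and $e$ is near $1$, an event whose probability is bounded below. ∎

### 4.2 The Reflected Brownian Limit

We use three published facts.

**(F1)** Let $W$ be a Brownian motion in $N$ with covariance a positive multiple of the identity. For each $X(0)\in\mathcal K$ there is a unique continuous process $X=X(0)+W-\Gamma$ in $\mathcal K$ such that $\Gamma$ starts at zero, has locally bounded variation, and satisfies $(z-X)^Td\Gamma\le0$ for all $z\in\mathcal K$ [10]. This is the normally reflected Brownian motion. Since $\mathcal K$ is a cone, $X(L^2\,\cdot)/L$ is again such a process.

**(F2)** The transition density of $X$ is the Neumann heat kernel of $\mathcal K$. Since $\mathcal K$ is the region above a Lipschitz graph, this kernel satisfies [16,17]

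$$c\,s^{-d/2}e^{-C\|z-z'\|^2/s}\le q_s(z,z')\le C s^{-d/2}e^{-c\|z-z'\|^2/s}.$$

**(F3)** Suppose that a Markov kernel has mutually equivalent transition laws and an invariant probability. Then that probability is unique, and the chain converges to it in total variation from every state (Doob's theorem, see [18]).

Let $\varepsilon_F=\sum_{i\in F}p_iv_i/(1-\zeta)$. This is a bounded Lipschitz function of $A$ alone, and $\|\varepsilon-\varepsilon_F\|\le C\zeta$. The oracle mixture is the chain (2) on $H_F$ with $\varepsilon_F$ in place of $\varepsilon$. Call its kernel $T$. For bounded Lipschitz $f$,

$$|E_\theta f(A(1))-Tf(A)|\le C\operatorname{Lip}(f)\,\zeta. \tag{6}$$

**Lemma 2.** *The kernel $T$ has a unique invariant law $\nu$. Put*

$$J=\sigma^2+\int\|\varepsilon_F\|^2d\nu .$$

*Fix $S>0$, let $L\to\infty$, and take any starting points with $\delta(0)=o(L)$. Then the chain can be coupled with the process $X$ of (F1), with $X(0)=\Pi\theta(0)$ and covariance $\eta^2JI$ per unit time, so that*

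$$\max_{t\le SL^2}\|\theta(t)-X(t)\|=o_P(L).$$

*Proof. Step 1: averaging.* Let $n$ be of order $L^2$, and let $\nu_n$ be the empirical law of $A(0),\dots,A(n-1)$. These random measures are tight by Lemma 1(c).

For bounded Lipschitz $f$, the sum $\sum_{t<n}[Tf(A(t))-f(A(t))]$ consists of a bounded telescoping term, a martingale with bounded increments, and the errors in (6). By Lemma 1(c), $\nu_n(Tf-f)\to0$ in mean. Since $Tf$ is continuous, every limit in distribution of $\nu_n$ is almost surely invariant for $T$.

If $H_F\ne\{0\}$, an oracle increment is the product of a scalar and a vector that are jointly nondegenerate Gaussian. Its law is therefore equivalent to Lebesgue measure, and (F3) gives uniqueness. The case $H_F=\{0\}$ is trivial. Hence $\nu_n\to\nu$ in probability.

*Step 2: the martingale part.* Write $Y=Y(0)+Z-\Lambda$, where $Z$ is a martingale and the increments of $\Lambda$ are the projections of $\eta\sum_{i\notin F}p_iv_i$ onto $N$. Interpolate these processes linearly.

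By (3), the increments of $Z$ have conditional covariance $\eta^2(\sigma^2+\|\varepsilon_F\|^2)I+O(\zeta)$. Step 1, Lemma 1(c) and the martingale functional central limit theorem [19, Theorem 7.1.4] give a coupling with $\sup\|Z-W\|=o_P(L)$ on $[0,SL^2]$.

*Step 3: the reflection.* Both $\Lambda$ and $\Gamma$ have total variation $O_P(L)$ on this interval. For $\Lambda$ this is Lemma 1(c). For $\Gamma$, the set $X+z_F+(B_c\cap N)$ lies in $\mathcal K$, so (F1) gives $c\|d\Gamma\|\le-z_F^Td\Gamma$. It therefore suffices to bound $\Gamma$ at the final time, and Itô's formula with (F1) gives $E\|X(s)-X(0)\|^2\le Cs$.

By Lemma 1(a) and a union bound, $\max\delta(t)$ and $\max D(t)$ are $o_P(L)$. Moreover $\Lambda-\Gamma=X-Y+o_P(L)$ uniformly. Therefore, uniformly in $s$,

$$
\tfrac12\|\Lambda(s)-\Gamma(s)\|^2=\int_0^s(X-Y)^Td\Lambda+\int_0^s(Y-X)^Td\Gamma+o_P(L^2).
$$

The second integral is at most $o_P(L^2)$, by (F1) and $\operatorname{dist}(Y,\mathcal K)\le\max\delta(t)$. In the first, use $v_i^TX\le0$ and Lemma 1(d) with $r=L$. This bounds it above by

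$$C\big(\max\delta(t)+\max D(t)+\ln L\big)\sum_t\zeta(t)+O(L)=o_P(L^2).$$

Thus $X-Y=o_P(L)$ uniformly. Since $\|A\|\le\delta$, the lemma follows. ∎

The starting points in Lemma 2 are arbitrary. For fixed $Q$, its conclusion is therefore uniform over $\delta(0)\le\sqrt{QL}$.

### 4.3 Mean and Mean-Square Behavior

We next show that the idle weights cost nothing in the limit, although the transient is slow.

**Theorem 1.** *Assume (A1) and (A2), and fix any $\eta>0$.*

*(a) The weights $w(t)$ converge in law to the steady state of the oracle mixture, and $E[e^2(t)]\to J$. If $w_0$ is a vertex, then $J=\sigma^2$.*

*(b) With $g$ standard Gaussian on $N$,*

$$
\frac1{\sqrt n}\sum_{t<n}\big(E[w(t)]-w_0\big)\longrightarrow-\sqrt J\,R^{-1/2}E[g\mid g\in\mathcal K]\ne0. \tag{7}
$$

*Proof.* Take the Gaussian kernel centered at the apex, restrict it to $\mathcal K$ and normalize it. It solves the heat equation, has zero normal derivative on the facets, and concentrates at the apex as time tends to zero. It is therefore the law of $X$ started at $0$. By Lemma 2, $\theta(n)/(\eta\sqrt{Jn})$ converges in law to $g$ conditioned on $\mathcal K$.

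The means converge as well, by Lemma 1(b). Since $E\theta(n)=-\eta\sum_{t<n}E\varepsilon(t)$, this gives the limit in (7). For $i\notin F$ we have $v_i^Tg<0$ almost surely on $\{g\in\mathcal K\}$, so the limit is nonzero. The same fact and (4) give $E\zeta(t)\to0$.

The kernel $T$ preserves bounded Lipschitz functions. So (6) gives $Ef(A(t+n))-E\,T^nf(A(t))\to0$ as $t\to\infty$, for each fixed $n$.

The map $a\mapsto T(a,\cdot)$ is continuous in total variation, because the underlying Gaussian law varies continuously and translation is continuous in $L^1$. Hence $\|T^n(a,\cdot)-\nu\|_{TV}$ is continuous in $a$. It decreases to zero by (F3), and uniformly on compact sets by Dini's theorem.

The laws of $A(t)$ are tight by Lemma 1(a), so they converge to $\nu$. Part (a) follows from $\|\varepsilon-\varepsilon_F\|\le C\zeta$ and $E[e^2(t)]=\sigma^2+E\|\varepsilon(t)\|^2$. ∎

### 4.4 The Probability of a Burst

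We now show that each excess dimension costs a factor $t^{-1/2}$.

**Theorem 2.** *Assume (A1) and (A2), and fix any $\eta>0$. For every $w\in\mathcal W$ and every sufficiently small $\alpha>0$,*

$$\Pr\{\|w(t)-w\|<\alpha\}=t^{-j(w)/2+o(1)}. \tag{8}$$

*The same holds if the first $t$ samples are generated with $w_0+O(t^{-1/2})$ in place of $w_0$, with $R$, $\sigma$ and $j(w)$ unchanged.*

*Proof.* Fix a face $G\supseteq F$ with $j=j(G)\ge1$. Write $\rho=\rho_G$, and take $0<\beta<j$ and an integer $Q\ge2$.

*Step 1: Brownian estimates.* For $z\in\mathcal K$ we claim that

$$
E_z\,\rho(X(Q^2))^{-\beta}\le C(Q+\rho(z))^{-\beta},\qquad
\Pr{}_z\{\rho(X(Q^2))\le\tfrac12\}\ge cQ^{-j}\ \text{ if }\rho(z)\le Q. \tag{9}
$$

The cone $\mathcal K_G$ lies in a subspace of codimension $j$ in $N$. So (F2) gives $E_z\rho(X(Q^2))^{-\beta'}\le CQ^{-\beta'}$ for each $0<\beta'<j$. This proves the first bound when $\rho(z)\le Q$.

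When $\rho(z)>Q$, we have $\rho(X(Q^2))\ge\rho(z)/2$ outside an event of probability at most $Ce^{-c\rho(z)^2/Q^2}$. Hölder's inequality with $\beta'\in(\beta,j)$ handles that event.

For the second bound, let $z'$ be the point of $\mathcal K_G$ nearest to $z$. The set $z'+(\mathcal K_G\cap B_Q)+(\mathcal K\cap B_{1/2})$ lies in $\mathcal K\cap\{\rho\le1/2\}$ and within $3Q$ of $z$. Its volume is at least $cQ^{d-j}$, so (F2) gives the claim.

*Step 2: one scale.* For all integers $L\ge L(Q)$ and all states with $\delta(\theta)\le\sqrt{QL}$, we claim that

$$E_\theta\big(L+\rho(Q^2L^2)\big)^{-\beta}\le C_1\big(QL+\rho(\theta)\big)^{-\beta}, \tag{10}$$

$$\Pr{}_\theta\{\rho(Q^2L^2)\le L,\ \delta(Q^2L^2)\le\sqrt L\}\ge c_1Q^{-j}\quad\text{if }\rho(\theta)\le QL. \tag{11}$$

Here $C_1\ge1\ge c_1$ do not depend on $Q$.

Put $\chi=\rho(\theta)/(QL)$. If $\chi\le Q^\beta$, apply Lemma 2 to the bounded Lipschitz function $(1+\rho)^{-\beta}$ of the rescaled state, and use (9). The error tends to zero, while the rescaled right side is bounded below for fixed $Q$. This gives (10) in this range.

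If $\chi>Q^\beta$, Lemma 1(b) shows that the displacement exceeds $\rho(\theta)/2$ with probability at most $C\chi^{-\beta-1}$. The left side of (10) is then at most

$$(\rho(\theta)/2)^{-\beta}+CL^{-\beta}\chi^{-\beta-1}\le C\rho(\theta)^{-\beta}.$$

This proves (10). Inequality (11) follows from Lemma 2 and (9), since Lemma 1(a) gives $\Pr_\theta\{\delta(Q^2L^2)>\sqrt L\}\to0$ uniformly.

*Step 3: iteration.* Given $t$ and an integer $L_0$, put

$$L_l=Q^lL_0,\qquad t_l=t-\sum_{i=1}^lL_i^2 .$$

Let $n$ be the last index with $t_n\ge0$. For both choices of $L_0$ below and large $t$, we have $Q^n\le\sqrt t$, $L_n\ge\sqrt{t/2}/Q$ and $t_n<Q^2L_n^2$.

For the upper bound, take $L_0=\lceil t^a\rceil$ with $0<a<1/2$, and set $m_l=E(L_l+\rho(t_l))^{-\beta}$. By (10) and Lemma 1(a),

$$m_l\le C_1m_{l+1}+Ce^{-\gamma t^{a/2}},\qquad m_n\le L_n^{-\beta}.$$

Hence $m_0\le C_Q\,t^{-\beta/2+\ln C_1/(2\ln Q)}$. Apply Markov's inequality, then let $Q\to\infty$ and $\beta\to j$. This gives

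$$\Pr\{\rho_G(t)\le t^a\}\le t^{-j(G)(1/2-a)+o(1)}\qquad(0<a<\tfrac12). \tag{12}$$

For the lower bound, take $L_0=L(Q)$. By Lemmas 1(a) and 2, the event $\{\rho(t_n)\le L_n,\ \delta(t_n)\le\sqrt{L_n}\}$ has probability at least $c_Q$ for large $t$. Applying (11) $n$ times gives

$$\Pr\{\rho_G(t)\le L(Q)\}\ge c_Q\,t^{-j(G)/2+\ln c_1/(2\ln Q)}. \tag{13}$$

*Step 4: return to the weights.* If $j(w)=0$, then (8) follows from the tightness of $\rho_F=\delta$ and Lemma 1(f). Otherwise let $G$ be the smallest face containing $w_0$ and $w$. The lower bound in (8) follows from (13) at time $t-1$ and Lemma 1(f), on letting $Q\to\infty$.

For the upper bound, suppose $\|w(t)-w\|<\alpha$. Let $G'$ be the smallest face containing $F$ and the vertices with $p_i(t)\ge\alpha$. Then $w$ is within $C\alpha$ of $G'$. There are finitely many faces, so for small $\alpha$ this forces $w\in G'$, and hence $G\subseteq G'$.

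Lemma 1(e) now gives $\rho_G(t)\le\rho_{G'}(t)\le C_\alpha(1+\delta(t))$. Apply Lemma 1(a) and (12), and let $a\to0$.

*Step 5: perturbation.* Replace $w_0$ by $w_0+v$. For $q>1$, the likelihood ratio of the first $t$ samples, taken in either direction, has $q$th moment

$$\big(1-q(q-1)v^TRv/\sigma^2\big)^{-t/2}.$$

This is bounded for large $t$ when $v=O(t^{-1/2})$. By Hölder's inequality, the probability of an event under either law is at most $C_q$ times the $(1-1/q)$th power of its probability under the other. The algorithm does not use $w_0$, so letting $q\to\infty$ proves the last claim. ∎

**Corollary 1.** *Consider any mixture of Section 3 under (A1) and (A2). Let $I$ be a nonempty set of idle indices, let $0<\alpha<u/|I|$, and let $q_i>0$. Then*

$$
\Pr\{|w^{(i)}(t)|>\alpha\text{ for all }i\in I\}=t^{-|I|/2+o(1)},\qquad
E\prod_{i\in I}|w^{(i)}(t)|^{q_i}=t^{-|I|/2+o(1)}.
$$

*Proof.* For the lower bounds, apply (8) to the vector with entries $u/|I|$ on $I$ and zeros elsewhere.

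For the upper bounds, fix $s>0$ and suppose $|w^{(i)}(t)|>t^{-s}$ for all $i\in I$. For each such $i$, a vertex on the $i$th axis then has weight at least $t^{-s}/u$. These vertices and $F$ generate a face of excess dimension $|I|$. By Lemma 1(a), Lemma 1(e) and (12), this event has probability at most $t^{-|I|/2+o(1)}$. Its complement contributes negligibly to the moment when $s$ is large. ∎

### 4.5 Limit Points of the Weights

The probabilities in (8) are summable for $j(w)\ge3$. For $j(w)=2$, the term $o(1)$ leaves the question open, and we need an exact drift inequality.

Let $\phi$ be a smooth function on $N$ which, for $r=\|b\|\ge1$, has the form

$$
\phi(b)=\phi_0(r)+(z_F^Tb)\,r^{1/2-d},\qquad \phi_0'(r)=-r^{1-d}(1+\kappa r^{-1/2}).
$$

When $d\ge3$ we take $\phi_0(\infty)=0$. The Laplacian of the first term is $\frac\kappa2r^{-d-1/2}$, and that of the second is $O(r^{-d-1/2})$. Fix $\kappa$ so large that the Laplacian of $\phi$ is at least $r^{-d-1/2}$ for $r\ge1$.

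Fix $\gamma$ so that Lemma 1(a) holds for both $\gamma$ and $10\gamma$.

**Lemma 3.** *There are constants $r_0,r_1$ such that, for every $z\in\mathcal K$, the function*

$$\Psi_z(\theta)=\phi(Y-z)-e^{\gamma\delta}\,(r_0+\|Y-z\|)^{-d-1}$$

*has nonnegative drift whenever $\|\theta-z\|>r_1$.*

*Proof.* Put $b=Y-z$ and $r=\|b\|$. For large $r$,

$$\nabla\phi(b)=-\omega b+r^{1/2-d}z_F\quad\text{with}\quad0\le\omega\le2r^{-d}.$$

The second and third derivatives are $O(r^{-d})$ and $O(r^{-d-1})$. Expand $\phi$ to second order. The mean remainder is $O(r^{-d-1})$, because $\phi$ is Lipschitz and steps longer than $r/2$ have exponentially small probability.

For $i\notin F$ we have $v_i^Tz\le0$ and $v_i^Tz_F\le-1$. So the first-order term is

$$-\eta\sum_{i\notin F}p_iv_i^T\nabla\phi\ \ge\ \eta\zeta r^{1/2-d}-2\eta r^{-d}\sum_{i\notin F}p_i(-v_i^TY)_+ .$$

By (3), the second moment of the step on $N$ is a multiple of the identity, at least $\eta^2\sigma^2I$, plus $O(\zeta)$. The second-order term is therefore at least $cr^{-d-1/2}-C\zeta r^{-d}$. With Lemma 1(d), the drift of $\phi(Y-z)$ for large $r$ is at least

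$$
r^{-d}\big[\eta\zeta r^{1/2}+cr^{-1/2}-C\zeta(\delta+\ln r)-C/r\big]
\ \ge\ cr^{-d-1/2}-C\delta^3r^{-d-1}. \tag{14}
$$

The last step uses $C\delta\le\frac\eta2r^{1/2}+C'\delta^3/r$.

In one step, the factor $(r_0+r)^{-d-1}$ is multiplied by at most $(1+D(0)/r_0)^{d+1}$. Since $\delta(1)\le\delta+D(0)$, this changes the bound of Lemma 1(a) by $o(1)e^{\gamma\delta}$ as $r_0\to\infty$. For a large fixed $r_0$, the second term of $\Psi_z$, including its sign, thus has drift at least

$$(ce^{\gamma\delta}-C)(r_0+r)^{-d-1}. \tag{15}$$

For large $r$, the sum of (14) and (15) is at least $cr^{-d-1/2}-Cr^{-d-1}\ge0$. For bounded $r$, the drift of $\phi$ is bounded, and (15) dominates it once $\delta$ is large. In the remaining case, $\|\theta-z\|\le r+\delta$ is bounded. ∎

**Theorem 3.** *Assume (A1) and (A2), and fix any $\eta>0$. The following hold almost surely.*

*(a) The set of limit points of $w(t)$ is $\{w\in\mathcal W:j(w)\le2\}$.*

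*(b) If the smallest face containing $F$ and a set $I$ of vertices has excess dimension at least three, then $\min_{i\in I}p_i(t)=\exp(-t^{1/2+o(1)})$.*

*Proof. Step 1: there are no other limit points.* Cover $\{j(w)\ge3\}$ by countably many of the balls in Theorem 2. By the Borel–Cantelli lemma, each is visited finitely often.

For the converse, it suffices to prove that $\rho_G(t)\le r_1$ infinitely often in two cases: $G=\mathcal W$ when $d\le2$, and $j(G)=2$ when $d\ge3$. These faces cover $\{j(w)\le2\}$. Lemma 1(f) and the conditional Borel–Cantelli lemma, applied to a countable dense subset of $G$, then make every point of $G$ a limit point.

*Step 2: the case $d\le2$.* Here $\mathcal K_{\mathcal W}=\{0\}$. The function $\Psi_0$ is bounded above and tends to $-\infty$ as $\|\theta\|\to\infty$. Stopped on entering $B_{r_1}$, the process $\Psi_0(\theta(t))$ is a submartingale, so it converges to a finite limit.

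A path that never enters $B_{r_1}$ is therefore bounded. Bounded paths have probability zero, since at every step the increment exceeds any given size with probability bounded below. The chain thus enters $B_{r_1}$ from every state, and hence infinitely often.

*Step 3: the case $d\ge3$, $j(G)=2$.* Let $\mathcal Z_L$ be a maximal $1$-separated subset of $\{z\in\mathcal K_G:L\le\|z\|\le2L\}$. Its size is of order $L^{d-2}$. A ball of radius $r\ge1$ contains at most $C\min(r,L)^{d-2}$ of its points.

Put $U_L=\sum_{z\in\mathcal Z_L}\Psi_z$. We have $\phi\le C(1+r)^{2-d}$ everywhere and $\phi\ge cr^{2-d}$ for large $r$. For large $L$ and $Q>2$, it follows that

$$
\begin{aligned}
U_L&\le C\ln L&&\text{everywhere},\\
U_L&\le C(Q-2)^{2-d}&&\text{if }\|Y\|\ge QL,\\
U_L&\ge c_2&&\text{if }\|Y\|\le L/2\text{ and }e^{\gamma\delta}\le L,
\end{aligned} \tag{16}
$$

where $c_2>0$. Choose an integer $Q$ that makes the second bound at most $c_2/2$. Put $L_l=(4Q)^l$, and let $\tau_l$ be the first time that $\|Y\|\ge QL_l$.

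Apply (12) to the face $\mathcal W$ with $a=1/4$ at time $L_l^5$, and use Lemma 1(a). This shows that $\sum_l\Pr\{\tau_l>L_l^5\}<\infty$. Also, almost surely, $e^{\gamma\delta(t)}\le t^{1/5}$ and $D(t)\le C\ln t$ for large $t$. Hence every $\tau_l$ is finite, and for all large $l$ the state at time $\tau_{l-1}$ satisfies the last condition of (16) with $L=L_l$.

Let $\mathcal E_l$ be the event that $\rho_G\le r_1$ at some time in $[\tau_{l-1},\tau_l]$. By Lemma 3, $U_{L_l}$ is a submartingale from $\tau_{l-1}$ until this event occurs or $\tau_l$ is reached. It is bounded above, so optional stopping gives, for all large $l$,

$$c_2\le C\ln L_l\cdot\Pr\{\mathcal E_l\mid\text{past up to }\tau_{l-1}\}+c_2/2 .$$

These conditional probabilities are eventually at least $c/l$, so their sum diverges. By the conditional Borel–Cantelli lemma, infinitely many $\mathcal E_l$ occur. This proves (a).

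*Step 4: the rate in (b).* Call the face $G$. Fix $0<a<1/2$, and choose $0<a'<a$ with $1-2a'<3(1/2-a)$. In each interval $[2^l,2^{l+1}]$, take a grid of spacing $\lceil2^{2a'l}\rceil$.

By (12), the probability that $\rho_G(t)\le t^a$ at some grid point is summable in $l$. By Lemma 1(a) and Lemma 1(b) with large $q$, the displacement from a grid point $t$ to any time before the next is eventually at most $t^a/2$. Since $a$ is arbitrary, $\rho_G(t)\ge t^{1/2-o(1)}$ almost surely.

As $\delta(t)=O(\ln t)$ almost surely, Lemma 1(e) gives the upper bound on $\min_{i\in I}p_i(t)$. Lemma 1(b) and the Borel–Cantelli lemma give $\|\theta(t)\|\le t^{1/2+o(1)}$, which yields the lower bound through (2). ∎

Table 1 translates Theorem 3 into the answer to our question.

**Corollary 2.** *In each mixture of Section 3, under (A1) and (A2) and for every $\mu>0$, the following hold almost surely:*

- *For every idle index $i$, $\limsup_t|w^{(i)}(t)|=u$.*
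- *For every two distinct idle indices $i,l$, $\limsup_t\min(|w^{(i)}(t)|,|w^{(l)}(t)|)=u/2$.*
- *If there are at least three idle indices, the third largest idle weight in absolute value is at most $\exp(-t^{1/2+o(1)})$.*

## 5. Examples

The examples in this section are consequences of the theorems. We report no simulations.

**One exact filter.** Take the convex mixture under (A1) with $w_0=[1,0,\dots,0]^T$. Suppose the differences $\hat y_i-\hat y_1$, $i\ge2$, are uncorrelated with variances $a_i^2$. Then $\mathcal K$ is an orthant and $J=\sigma^2$, so the excess MSE tends to zero at every constant learning rate. Formula (7) becomes

$$\sum_{t<n}E[w^{(i)}(t)]\sim\frac{\sigma}{a_i}\sqrt{\frac{2n}{\pi}},\qquad i\ge2 .$$

The right side does not contain $\mu$. To leading order, no choice of learning rate reduces the total weight given to a wrong filter.

**A sparse affine mixture.** Take $m=10$ and optimal weights $0.5$ on the first and sixth filters, as in [1]. Assume (A1) and set $u=1$. Seven adapted weights are idle. Any given one, two or three of them exceed $0.1$ in absolute value with probability $t^{-1/2+o(1)}$, $t^{-1+o(1)}$ or $t^{-3/2+o(1)}$, respectively. The first two events recur forever, while the third occurs finitely often. The simulations in [1] use larger values of $u$ and constituent filters that keep adapting, so they lie outside our assumptions.

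**The Gaussian approximation.** By Corollary 1, an idle weight satisfies

$$\frac{E[w^{(i)}(t)^4]}{\big(E[w^{(i)}(t)^2]\big)^2}=t^{1/2+o(1)}.$$

This ratio is at most three for any Gaussian variable. Under (A1) and (A2), the Gaussian description of the weights used in [1] therefore fails at large times, however small $\mu$ is.

## 6. Conclusion

We analyzed EG mixtures with i.i.d. Gaussian data and a Wiener combination on the boundary of the admissible set. At every constant learning rate, the limiting MSE is that of the oracle mixture. The approach to this limit is polynomial, with a factor $t^{-1/2+o(1)}$ for each excess dimension. The weights return forever to every face that contains the optimal face and exceeds its dimension by at most two, and they have no other limit points.

The borderline case relies on the isotropy in (3). We do not know how the answer changes for non-Gaussian data or for constituent filters that continue to adapt.
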